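# The Uncertainty Principle for Least-Squares Gaussian Approximations of Posterior Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a least-squares Gaussian approximation of a quantum quasi-characteristic function obeys the uncertainty principle without being constrained to do so. For any state of $N$ modes, the best normalized Gaussian fit satisfies the determinant form of the principle, and hence the full principle if $N=1$. For every $N\geqslant 2$ the full principle can fail. In the worst case it holds only with the Planck constant multiplied by a factor of exact order $2^{-N/2}$. We then consider projection filters started at Gaussian states, with Hamiltonians which are quadratic up to the Weyl integral of a finite measure. For linear system-field coupling, Vladimirov's modified quantum Kalman filter exists and obeys the principle for all time and all $N$, which answers a question he left open. When the coupling operators are Weyl integrals of finite measures, the corresponding filter obeys the principle for $N=1$ and can violate it immediately for $N\geqslant 2$. Projecting the unnormalized filtering equation restores the principle for all $N$.

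## I. INTRODUCTION

Continuous nondemolition measurement of an open quantum system produces a posterior state governed by a stochastic master equation [2]. For nonlinear systems this state is in general not Gaussian, and it is usually replaced with a member of a finite-dimensional family. Projection methods for doing so originated in classical filtering [3], [4] and have quantum versions [5], [6]. An alternative is local linearization [7].

In the phase-space formulation [1], the state is represented by its quasi-characteristic function (QCF), and a Gaussian QCF is fitted to it in the $L^2$ norm. The covariance matrix $\Sigma$ of the fit is subjected to the Heisenberg constraint $\Sigma+i\Theta\succcurlyeq0$, where $\Theta$ specifies the commutation relations. The same norm is used in [1, Section VI] to project the dynamics, which gives a modified quantum Kalman filter. Whether this filter respects the constraint is left open there.

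The criterion itself contains no reference to $\Theta$. It is an ordinary least-squares fit of a normal density to the quasi-probability density function (QPDF). This suggests a question which does not appear to have been raised: *is the Heisenberg constraint redundant?* That is, does the fit inherit the uncertainty principle from the state being fitted?

The closest result known to us is due to de Gosson and Luef [8]: a Gaussian function which dominates a Wigner function pointwise must satisfy the uncertainty principle. A least-squares fit need not dominate. The Hilbert–Schmidt measure of non-Gaussianity in [9] uses the Gaussian state with matching moments, which is physical by construction.

We answer the question for the exact minimizer and for the projected dynamics. With $N$ the number of modes, the uncertainty principle behaves as follows.

| Approximation | $N=1$ | $N\geqslant2$ |
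|---|---|---|
| Best normalized fit (Theorems 1, 2) | holds | can fail, by a factor of order $2^{-N/2}$ |
| Filter of [1], linear coupling (Theorem 3) | holds | holds |
| Its extension to bounded Weyl couplings (Theorem 4) | holds | can fail |
| Unnormalized projection, same couplings (Theorem 5) | holds | holds |

The filters are started at Gaussian states, and their Hamiltonians have the form (14) below. The main tool is the normalized square of a Gaussian operator, which is a quantum state even when the operator itself is not. For pure states, the resulting effective Hamiltonian reduces to that of variational Gaussian wave packets [10].

Section II specifies the approximation problem. Section III proves uncertainty relations for the best fit, and Section IV shows that their order is sharp. Sections V and VI treat linear and nonlinear coupling. Section VII concludes.

## II. QUANTUM STATES AND GAUSSIAN APPROXIMANTS BEING CONSIDERED

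Let $X$ be a vector of $n=2N$ self-adjoint variables whose Weyl operators $\mathcal W_u:=e^{iu^TX}$ act irreducibly and satisfy $\mathcal W_u\mathcal W_v=e^{-iu^T\Theta v}\mathcal W_{u+v}$. A linear change of variables multiplies the $L^2$ criterion by a constant, so we take
$$\Theta=I_N\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
The vacuum then has covariance matrix $I_n$.

A trace class operator $\rho$ has the QCF $\Phi(u):=\operatorname{Tr}(\rho\mathcal W_u)$ and its Fourier transform, the QPDF $\mho$. The Plancherel identity [11] reads
$$\langle\rho,\rho'\rangle:=\operatorname{Tr}(\rho^\dagger\rho')=\pi^{-N}\!\int\overline{\Phi}\,\Phi'=(4\pi)^N\!\int\overline{\mho}\,\mho'.\tag{1}$$
The corresponding Hilbert–Schmidt norm is denoted by $\|\cdot\|_2$.

For $\theta:=(\mu,\Sigma)$, with $\mu\in\mathbb R^n$ and **any** real $\Sigma\succ0$, put
$$\Phi_\theta(u):=e^{i\mu^Tu-\frac12u^T\Sigma u}.$$
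By Williamson's theorem, a displacement and a symplectic transformation, both unitarily implemented, reduce $\theta$ to $(0,\bigoplus_j\nu_jI_2)$. Here, $\nu_1,\dots,\nu_N>0$ are the symplectic eigenvalues of $\Sigma$. In the corresponding number basis, $\Phi_\theta$ is the QCF of the unit trace operator [12]
$$G=G_\theta=\sum_{k\in\mathbb Z_+^N}\prod_{j=1}^N(1-x_j)x_j^{k_j}\,|k\rangle\langle k|,\qquad x_j:=\frac{\nu_j-1}{\nu_j+1}\in(-1,1).\tag{2}$$
The uncertainty principle
$$\Upsilon:=\Sigma+i\Theta\succcurlyeq0\tag{3}$$
holds if and only if all $\nu_j\geqslant1$, that is, all $x_j\geqslant0$. In this case $\theta$ is called *admissible*. For every $\theta$,
$$\tau:=\operatorname{Tr}G^2=\prod_j\nu_j^{-1}=(\det\Sigma)^{-1/2}.$$
The operator $\widehat G:=G^2/\tau$ has the form (2) with parameters $x_j^2$. It is therefore a Gaussian state, with mean $\mu$, symplectic eigenvalues $\frac12(\nu_j+\nu_j^{-1})$ and covariance matrix
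$$\widehat\Sigma:=\tfrac12\big(\Sigma+\Theta^T\Sigma^{-1}\Theta\big).\tag{4}$$

Let $\rho$ be a density operator. No further condition is imposed, since any state can serve as the initial posterior. A *best fit* of $\rho$ is a minimizer of $\|\Phi-\Phi_\theta\|_{L^2}$ over all $\theta$, admissible or not. By (1), it maximizes
$$\Delta(\theta):=2\operatorname{Tr}(\rho G)-\tau=\tau(2w-1),\qquad w:=\frac{\operatorname{Tr}(\rho G)}{\tau}=P(x)\prod_j(1+x_j).\tag{5}$$
Here, $P(x):=\mathbf E\,x^k$ with $x^k:=\prod_jx_j^{k_j}$, and $k$ is a random vector with the distribution $\langle k|\rho|k\rangle$ in the basis of (2).

## III. UNCERTAINTY RELATIONS FOR THE BEST FIT

**Theorem 1.** Every state $\rho$ of $N$ modes has a best fit. Every best fit satisfies
$$\det\Sigma\geqslant\det\Theta=1,\tag{6}$$
with equality only if $\rho$ is a pure Gaussian state, and
$$\prod_{j=1}^N\big(1+\nu_j^{-2}\big)<2^{N+1}.\tag{7}$$
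In particular, every best fit is admissible if $N=1$, and $\min_j\nu_j>2^{-(N+1)/2}$ for any $N$. $\square$

*Proof.* If all $x_j\uparrow1$ in a fixed basis, then $w\to2^N$. Hence $\sup\Delta>0$. Since $\Delta\leqslant2\sqrt\tau-\tau$, the quantity $\tau$ eventually stays in a compact subset of $(0,\infty)$ along a maximizing sequence.

Suppose $\mu$ or $\Sigma$ is unbounded along this sequence. Then, along a subsequence, the Gaussian mass of each fixed ball tends to zero. The Gaussian QPDFs are bounded in $L^2$, so they converge weakly to zero, and $\limsup\Delta\leqslant0$. This is a contradiction. Thus a best fit exists, and any best fit has $w>\frac12$.

To prove (7), compare the best fit $G$ with $\widehat G$. The Cauchy–Schwarz inequality gives
$$\operatorname{Tr}(\rho\widehat G)=\frac{\operatorname{Tr}(\rho G^2)}{\tau}\geqslant\frac{(\operatorname{Tr}(\rho G))^2}{\tau}=w^2\tau .$$
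Optimality therefore implies $\tau(2w-1)\geqslant2w^2\tau-\operatorname{Tr}\widehat G^2$. Consequently,
$$\prod_j\frac{2}{1+\nu_j^{-2}}=\frac{\operatorname{Tr}\widehat G^2}{\tau}\geqslant2w^2-2w+1>\frac12,$$
which is (7).

To prove (6), vary $x_j$ in (5) with the basis fixed. The stationarity condition is
$$\partial_jP=P\,\frac{1+x_j-1/w}{1-x_j^2}.\tag{8}$$
Suppose $\tau\geqslant1$ and the set $\mathcal I:=\{j:x_j<0\}$ is nonempty. Since $\prod_j(1+x_j)^2=\tau^{-1}\prod_j(1-x_j^2)\leqslant1$, we have $\frac12<w\leqslant P\leqslant1$. For $j\in\mathcal I$ and $y_j:=-x_j$, equation (8) yields
$$\mathbf E(k_jx^k)=\frac{y_j(P/w-P+Py_j)}{1-y_j^2}\geqslant\frac{y_j(1-P+Py_j)}{1-y_j^2}\geqslant0.$$
With $y:=\max_{\mathcal I}y_j$ and $\ell:=\sum_{\mathcal I}k_j$, it follows that
$$\mathbf E(\ell x^k)\geqslant\frac{y(1-P+Py)}{1-y^2}.\tag{9}$$

On the other hand, for every $k$,
$$\ell x^k\leqslant\frac{2y^2}{1-y^2}\,(1-x^k).\tag{10}$$
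Indeed, the left-hand side is nonpositive if $\ell$ is zero or odd. If $\ell\geqslant2$ is even, then $0\leqslant x^k\leqslant y^\ell$, and (10) follows because $\ell y^\ell/(1-y^\ell)$ decreases in $\ell$.

Averaging (10) and using (9) gives $1-P+Py\leqslant2y(1-P)$. However, $P>\frac12$ implies $1-P+Py>(1+y)(1-P)\geqslant2y(1-P)$, a contradiction.

Hence $\tau\geqslant1$ forces all $x_j\geqslant0$, and therefore $\tau=1$ and $x=0$. This proves (6). In the case $x=0$, equation (8) and $\partial_jP(0)\geqslant0$ give $1\leqslant w=\langle0|\rho|0\rangle$, so that $\rho=G$. ∎

Any failure of (3) is due to the normalization $\Phi_\theta(0)=1$. If a real amplitude is fitted as well, then
$$\min_{\kappa\in\mathbb R}\|\rho-\kappa G\|_2^2=\operatorname{Tr}\rho^2-P(x)^2\prod_j(1-x_j^2).\tag{11}$$
Replacing each $x_j$ with $|x_j|$ does not increase (11). In that problem, the constraint (3) does not affect the infimum.

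## IV. VIOLATION OF THE UNCERTAINTY PRINCIPLE BY THE BEST FIT

Let $c_N$ be the largest $c$ such that $\Sigma+ic\Theta\succcurlyeq0$ for all best fits of all $N$-mode states. Equivalently, $c_N$ is the infimum of $\min_j\nu_j$ over these fits. Theorem 1 gives $c_1=1$.

**Theorem 2.** For every $N\geqslant2$, there is a mixture of coherent states none of whose best fits is admissible, so that $c_N<1$. Moreover, for all sufficiently large $N$,
$$\tfrac1{\sqrt2}\,2^{-N/2}\leqslant c_N\leqslant5\cdot2^{-N/2}.$$
The upper bound is realized by states with positive QPDFs. $\square$

*Proof.* The lower bound is contained in Theorem 1. For the other assertions, take $\rho=\rho_1\otimes\rho_2$ as follows.

For $g\geqslant1$ and $z:=\frac{g-1}{g+1}$, let $\rho_1:=(1-z^2)\sum_{j\geqslant0}z^{2j}|2j\rangle\langle2j|$ be a state of the first mode. By (2), its QPDF is
$$\frac{g}{g+1}\gamma_g+\frac1{g+1}\gamma_{1/g},$$
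where $\gamma_s$ is the centred Gaussian density with covariance matrix $sI_2$. Let $\rho_2$ be the uniform mixture of coherent states of the other $d:=N-1$ modes, with means in the centred ball $\mathbb B\subset\mathbb R^{2d}$ of radius $\varrho$.

*Step 1: reduction to two parameters.* Partition $\Sigma$ according to the two factors, and let $\Sigma_{2|1}:=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. Put
$$\nu:=(\det\Sigma_{11})^{1/2},\qquad\nu':=(\det\Sigma_{2|1})^{1/(2d)}.$$
By (1), $\operatorname{Tr}(\rho G)$ is a positive combination of two integrals, indexed by $s=g,1/g$. Each is the integral over $\{0\}\times\mathbb B$ of the Gaussian density with mean $\mu$ and covariance matrix $\Sigma+(sI_2\oplus I_{2d})$.

Factor this density into its first marginal at $0$ and a conditional density. The latter has a covariance matrix $\Xi\succcurlyeq\Sigma_{2|1}+I_{2d}$. Minkowski's determinant inequality gives
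$$\det(\Sigma_{11}+sI_2)^{1/2}\geqslant\nu+s,\qquad(\det\Xi)^{1/(2d)}\geqslant\nu'+1 .$$
The marginal density is thus at most $1/(2\pi(\nu+s))$.

Among sets of a given volume, a Gaussian measure is largest on a level ellipsoid of its density. The conditional mass of $\mathbb B$ is therefore at most its mass under the centred isotropic Gaussian law with determinant $\det\Xi$. That mass decreases strictly with the determinant.

Consequently, replacing $\theta$ with $(0,\nu I_2\oplus\nu'I_{2d})$ preserves $\tau$ and does not decrease $\Delta$. Unless $\Sigma$ already has this form, one of the determinant inequalities is strict and $\Delta$ increases. Every best fit thus has such a covariance matrix.

*Step 2: reduction to one parameter.* For these centred Gaussians, put
$$\beta:=\frac{\varrho^2}{2(\nu'+1)},\qquad\omega(\nu):=\frac{2g\nu(1+\nu)}{(g+\nu)(1+g\nu)}<2\min\Big(1,\frac{1+\nu}{g}\Big).$$
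The first mode contributes the factor $\omega(\nu)/\nu$ to $\operatorname{Tr}(\rho G)$. Integration over $\mathbb B$ in polar coordinates gives
$$\Big(\frac{\varrho^2}2\Big)^{d}\Delta=\frac1\nu\Big(2^N\omega(\nu)\,d\int_0^\beta t^{d-1}e^{-t}\,\mathrm dt-\beta^d\Big(1+\frac1{\nu'}\Big)^d\Big).$$
Dropping the factor $(1+1/\nu')^d$ increases the right-hand side, and this factor tends to $1$ as $\varrho\to\infty$ with $\beta$ fixed. Without it, the supremum over $\beta$ is $d!\,f(\nu)$, where
$$f(\nu):=\frac{E(\beta(\nu))}\nu,\qquad E(\beta):=\sum_{j\geqslant N}\frac{\beta^j}{j!},\qquad\beta(\nu):=\max\big(0,\ln(2^N\omega(\nu))\big).$$
Hence, if
$$\sup_{\nu\geqslant\nu_0}f(\nu)<\sup_{\nu>0}f(\nu),\tag{12}$$
then every best fit has $\nu<\nu_0$ once $\varrho$ is large enough.

*Step 3: every $N\geqslant2$.* Take $g=1$, so that $\rho_1$ is the vacuum and $\omega=2\nu/(1+\nu)$. For $\nu\geqslant1$, we have $\beta\geqslant N\ln2$ and $\mathrm d\beta/\mathrm d\ln\nu\leqslant\frac12$. Also,
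$$\frac{E(\beta)}{\beta^{N-1}/(N-1)!}=\sum_{j\geqslant1}\frac{\beta^j}{N(N+1)\cdots(N+j-1)}>\sum_{j\geqslant1}\frac{(\ln2)^j}{j!}=1 .$$
Therefore $E'=E+\beta^{N-1}/(N-1)!<2E$, and $f'<0$ on $[1,\infty)$. This proves (12) with $\nu_0=1$.

*Step 4: large $N$.* Put
$$\kappa:=\tfrac25,\qquad g:=\kappa2^{N/2},\qquad b:=\tfrac N2\ln2,\qquad p:=\frac Nb=\frac2{\ln2},\qquad\tilde f:=\frac{N!\,f}{2^{N/2}b^N}.$$
If $\beta/N\to\alpha\in(0,1)$, then $N!E(\beta)\sim\beta^N/(1-\alpha)$. It follows that, locally uniformly in $t>0$,
$$\tilde f(t/g)\to\kappa^{1-p}\phi_p(t),\qquad\tilde f(gt)\to\kappa^{-1}\phi_{p/2}(t),\qquad\phi_s(t):=\frac{s}{(s-1)t}\Big(\frac{2t}{1+t}\Big)^s.\tag{13}$$
The function $\phi_s$ increases up to $t=s-1$ and then decreases. Its maximum is $2^ss^{-1}(1-1/s)^{s-2}$. The maxima of the two limits in (13) are $9.88\ldots$ and $9.09\ldots$, and the first is attained at $t=p-1<2$.

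It remains to exclude the other ranges of $\nu\geqslant2/g$. Since $\beta(\nu)<(N+1)\ln2$, we have $N!E(\beta)\leqslant4\beta^N$. Together with $(1+y/N)^N\leqslant e^y$ for $y\geqslant -N$, this gives the following bounds for $0<\delta<\frac14$, uniformly in large $N$.

- If $1/(\delta g)\leqslant\nu\leqslant1$, then $\omega\leqslant4/g$, and $\tilde f=O(\delta)$.
- If $1\leqslant\nu\leqslant\delta g$, then $\omega\leqslant4\nu/g$. The function $\nu^{-1}\big(\ln(2^{N+2}\nu/g)\big)^N$ increases on this range, because the logarithm lies between $0$ and $N$. Hence $\tilde f=O(\delta^{p/2-1})$.
- If $\nu\geqslant g/\delta$, then $\omega<2$, and $\tilde f=O(\delta)$.

Fix a small $\delta$ and apply (13) to the two remaining ranges. For large $N$, this proves (12) with $\nu_0=2/g=5\cdot2^{-N/2}$. ∎

In Step 4, the fit selects the narrow peak $\gamma_{1/g}$, a sub-Planck structure in the sense of [13]. This peak carries only the fraction $1/(g+1)$ of the mass, but half of the squared $L^2$ norm by symmetry between the two components. The deficit of mass is compensated by the other modes, because all modes share one normalization.

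## V. THE PROJECTION FILTER IN THE CASE OF LINEAR COUPLING

By a *Weyl integral* we mean an operator $L=\int\mathcal W_vH(\mathrm dv)$, with $H$ a finite complex measure on $\mathbb R^n$. From now on, the Hamiltonian is
$$h_0=\tfrac12X^TRX+V,\tag{14}$$
where $R$ is real symmetric and $V$ is a self-adjoint Weyl integral.

The system is driven by $m$ vacuum field quadratures with the Ito matrix $\Omega=I_m+iJ$. The $r$-channel measurement $Z$ is specified, as in [1], by a real matrix $F$ with $FJF^T=0$. A linear transformation of $Z$ makes $FF^T=I_r$. Almost sure statements refer to the Wiener measure for $Z$. They then hold for the law of the measurements, which is absolutely continuous with respect to it on bounded time intervals.

Let $\mathcal T$ be the complex space of operators with QCFs $q(u)\Phi_\theta(u)$, where $q$ is a polynomial of degree at most two. Let $\mathcal T^0$ be its traceless subspace, and let $\Pi,\Pi^0$ be the orthogonal projections onto these spaces. Both projections commute with taking adjoints.

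The self-adjoint elements of $\mathcal T$ are the velocities of $e^cG_\theta$ at $c=0$, with $q=\dot c+iu^T\dot\mu-\frac12u^T\dot\Sigma u$. The substitution $u\mapsto\Sigma^{-1/2}u$ shows that the norm of such an element, divided by $\|G\|_2$, is equivalent to
$$|\dot c|+|\Sigma^{-1/2}\dot\mu|+\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|\tag{15}$$
uniformly in $\theta$.

By the Weyl relations, the QCF of $\mathcal W_vG\mathcal W_{v'}$ is
$$\Phi_\theta(u)\Phi_\theta(v)\Phi_\theta(v')\exp\big(-u^T\Upsilon v-v'^T\Upsilon u-v'^T\Upsilon v\big).\tag{16}$$
Differentiation in $v,v'$ shows that $\mathcal T$ contains every product of $G$ with at most two affine functions of $X$, placed on either side.

**Lemma 1.** For any $\theta$ and any Weyl integral $L$, we have $\Pi(LG)=Q_LG$, where
$$Q_L:=\int\Phi_{\mu,\widehat\Sigma}(v)\Big(1+iv^T\xi-\tfrac12(v^T\xi)^2+\tfrac12v^T\widehat\Sigma v\Big)H(\mathrm dv),\qquad\xi:=X-\mu.$$
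The coefficients of this quadratic polynomial depend smoothly on $\theta$. $\square$

*Proof.* Division of QCFs by $\Phi_\theta$ turns $\Pi$ into the projection onto quadratic polynomials in the $L^2$ space of the centred Gaussian law with covariance matrix $\frac12\Sigma^{-1}$. Put $z:=-\Upsilon v$. Then $\frac14z^T\Sigma^{-1}z=\frac12v^T(\Sigma-\widehat\Sigma)v$. By (16), the operator
$$\mathcal W_vG/\Phi_{\mu,\widehat\Sigma}(v)=e^{iv^T\xi+\frac12v^T\widehat\Sigma v}G$$
corresponds to $e^{u^Tz-\frac14z^T\Sigma^{-1}z}$. This is the generating function of the Hermite polynomials for that law. Its projection is therefore its Taylor polynomial of degree two in $v$. Multiplication by $\Phi_{\mu,\widehat\Sigma}(v)$ and integration against $H$ give the formula. Smoothness follows from $\widehat\Sigma\succ0$. ∎

Now let the vector of coupling operators be $MX$, with $M\in\mathbb R^{m\times n}$. Put
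$$A:=2\Theta(R+M^TJM),\quad B:=2\Theta M^T,\quad C:=2FJM,\quad K:=\Sigma C^T+BF^T.$$
In this notation, the filter of [1, Section VI] is
$$\begin{aligned}\mathrm d\mu&=(A\mu+\lambda)\,\mathrm dt+K(\mathrm dZ-C\mu\,\mathrm dt),\\ \dot\Sigma&=A\Sigma+\Sigma A^T+BB^T-KK^T+\sigma.\end{aligned}\tag{17}$$
The correction terms are defined by the condition that $(iu^T\lambda-\frac12u^T\sigma u)\Phi_\theta(u)$ be the QCF of $\Pi^0(-i[V,G])$.

**Theorem 3.** Let $\widehat f$ and $\widehat R$ be the gradient and the Hessian of $\operatorname{Tr}(\widehat GV)$ with respect to $\mu$. Then
$$\lambda=2\Theta\widehat f,\qquad\sigma=2\Theta\widehat R\Sigma-2\Sigma\widehat R\Theta.\tag{18}$$
For every $N$ and every admissible initial condition, (17) has a unique solution for all $t\geqslant0$, and this solution satisfies (3). $\square$

*Proof.* By Lemma 1, $\Pi(-i[V,G])=-i[Q_V,G]$, where $Q_V=\widehat f^{\,T}\xi+\frac12\xi^T\widehat R\xi+\mathrm{const}$. This commutator is traceless, so it also equals $\Pi^0(-i[V,G])$. The quadratic Hamiltonian $Q_V$ moves the mean and the covariance matrix with the velocities (18).

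The coefficients of (17) are smooth, so a unique local solution exists. Put $A_t:=A+2\Theta\widehat R$. The definitions of $A,B,C$ and the symmetry of $\widehat R$ give
$$A_t\Theta+\Theta A_t^T+BJB^T=0,\qquad\Theta C^T+BJF^T=0 .$$
Together with $FJF^T=0$, these identities turn the covariance equation into
$$\dot\Upsilon=(A_t-KC)\Upsilon+\Upsilon(A_t-KC)^T+(B-KF)\Omega(B-KF)^T .$$
The real part of this equation is the second line of (17), and its imaginary part is $0=0$. Since $\Omega\succcurlyeq0$, variation of constants shows that $\Upsilon\succcurlyeq0$ while the solution exists.

Finally, $\|[V,G]\|_2\leqslant2\|V\|\|G\|_2$. Thus (15) gives $\|\sigma\|=O(\|\Sigma\|)$ and $|\lambda|=O(\|\Sigma\|^{1/2})$, uniformly in $\mu$. Hence $\operatorname{Tr}\Sigma$ grows at most exponentially, while $\det\Sigma\geqslant1$. On bounded time intervals, $\Sigma$ stays in a deterministic compact set of positive definite matrices. Then $K$ and $\lambda$ are bounded, and $\mu$ cannot explode. ∎

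Thus (17) coincides with the Kalman equations of an oscillator whose quadratic Hamiltonian depends on the measurements. The force and the stiffness of $V$ are averaged over the squared state $\widehat G$. When $G$ is pure, $\widehat G=G$, and the averages are those of [10].

## VI. PROJECTION FILTERS IN THE CASE OF NONLINEAR COUPLING

We retain (14) and now let the coupling operators be Weyl integrals. After a unitary recombination of the field channels, the equation of [1, Theorem 1] is the Fourier form of the stochastic master equation
$$\mathrm d\rho=\mathcal L^*\rho\,\mathrm dt+\sum_{j\leqslant r}\big(L_j\rho+\rho L_j^\dagger-\eta_j\rho\big)\,\mathrm d\chi_j.\tag{19}$$
Here, $L_1,\dots,L_{m/2}$ are Weyl integrals, and
$$\eta_j:=\operatorname{Tr}\big(\rho(L_j+L_j^\dagger)\big),\qquad\mathrm d\chi_j:=\mathrm dZ_j-\eta_j\,\mathrm dt,$$
$$\mathcal L^*\rho:=-i[h_0,\rho]+\sum_{j\leqslant m/2}\big(L_j\rho L_j^\dagger-\tfrac12L_j^\dagger L_j\rho-\tfrac12\rho L_j^\dagger L_j\big).$$

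The *normalized filter* is $\mathrm d\theta=\alpha\,\mathrm dt+\sum_j\beta_j\,\mathrm d\chi_j$, with $\eta_j$ evaluated at $G$ and
$$\begin{aligned}DG[\beta_j]&=\Pi^0\big(L_jG+GL_j^\dagger-\eta_jG\big),\\ DG[\alpha]&=\Pi^0\Big(\mathcal L^*G-\tfrac12\sum_{j\leqslant r}D^2G[\beta_j,\beta_j]\Big).\end{aligned}\tag{20}$$
Here, $D$ denotes differentiation in the parameters. These equations fit the Ito coefficients of $\mathrm dG$ to those of (19). This is the Ito-vector projection of [4], and it does not depend on the choice of coordinates.

The *unnormalized filter* is defined in the same way, with $\Gamma:=e^cG_\theta$, $\Pi$, $0$, $\mathrm dZ_j$ in place of $G$, $\Pi^0$, $\eta_j$, $\mathrm d\chi_j$. It projects the linear filtering equation, and its coefficients do not depend on $c$. When applied to linear coupling, both constructions give (17), since the linear dynamics preserve Gaussians and $\Pi(-i[V,G])$ is traceless.

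Both filters have unique global solutions. Their coefficients are smooth, and we claim that they are bounded in the norm (15), apart from the linear vector field generated by $R$. For $\beta_j$, this follows from the boundedness of $L_j$ and $\eta_j$. In the coordinates $(c,\mu,\Sigma)$, the second derivative in (20) corresponds to the square of the polynomial $q$ associated with $\beta_j$, so the claim also follows for $\alpha$. The coefficients therefore grow at most linearly, and $\ln\det\Sigma$ has bounded Ito coefficients. This excludes both explosion and degeneration of $\Sigma$.

**Theorem 4.** Suppose the normalized filter starts at an admissible point. If $N=1$, it remains admissible almost surely. For every $N\geqslant2$, there are a system of the above class and an admissible initial point for which (3) almost surely fails at arbitrarily small times. $\square$

*Proof.* Let $N=1$, and use the coordinates $(\mu,\Sigma/\nu_1,x_1)$. At $x_1=0$, we have $G=|0\rangle\langle0|$ and
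$$T:=\partial_{x_1}G=|1\rangle\langle1|-|0\rangle\langle0|.$$
The other tangent vectors are $|\psi\rangle\langle0|+|0\rangle\langle\psi|$ with $\psi\in\operatorname{span}(|1\rangle,|2\rangle)$. They are orthogonal to $T$.

Put $\varphi_j:=(I-G)L_j|0\rangle$, and let $\psi_j$ be its projection onto $\operatorname{span}(|1\rangle,|2\rangle)$. The $j$th diffusion coefficient of (19) is $|\varphi_j\rangle\langle0|+|0\rangle\langle\varphi_j|$. Hence
$$DG[\beta_j]=|\psi_j\rangle\langle0|+|0\rangle\langle\psi_j|,$$
and the $x_1$-component of $\beta_j$ vanishes. The identity $G^2=G$ thus holds along $\beta_j$. Differentiating it twice gives
$$\tfrac12\langle T,D^2G[\beta_j,\beta_j]\rangle=|\langle1|\varphi_j\rangle|^2+\|\psi_j\|^2.$$
Direct calculation gives
$$\langle T,\mathcal L^*G\rangle=\sum_{j\leqslant m/2}\big(|\langle1|\varphi_j\rangle|^2+\|\varphi_j\|^2\big).$$
Since $\|\psi_j\|\leqslant\|\varphi_j\|$, the $x_1$-component of $\alpha$ is nonnegative at $x_1=0$.

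By smoothness, $\mathrm dx_1=\zeta_t\,\mathrm dt+x_1\,\mathrm dY_t$, where $\zeta_t\geqslant0$ and $Y$ is a continuous semimartingale. Variation of constants shows that $x_1$ remains nonnegative.

Now let $N\geqslant2$. Take $h_0=0$ and one measured channel, whose coupling operator $L$ is the $N$-mode vacuum projector. This is the Weyl integral of a Gaussian density. Start from (2) with $x=(0,\dots,0,s)$, where $0<s<1$.

The diffusion coefficient of (19) is $2(1-s)(L-G)$, which is invariant under phase rotations of each mode. Its projection is also invariant, and so has the form $\sum_jd_j(1-x_j^2)\partial_jG$. The formula
$$\langle G_x,G_{x'}\rangle=\prod_j\frac{(1-x_j)(1-x_j')}{1-x_jx_j'}$$
gives
$$\langle\partial_jG,\partial_lG\rangle=\frac{\tau(1+\delta_{jl})}{(1-x_j^2)(1-x_l^2)},\qquad\langle\partial_jG,G\rangle=-\frac{\tau}{1-x_j^2},\qquad\langle\partial_jG,L\rangle=-\frac{1-s}{1-x_j}.$$
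Since $\tau=(1-s)/(1+s)$, the normal equations are
$$d_j+\sum_ld_l=2(1-s)\big(1-(1+x_j)(1+s)\big).$$
Their solution has $d_1=2(1-s)s^2/(N+1)\neq0$.

Thus the trace of the first diagonal $2\times2$ block of $\Sigma$ starts at $2$ with a nonzero diffusion coefficient. By the law of the iterated logarithm, it almost surely falls below $2$ at arbitrarily small times. This violates (3). ∎

In this example, the exact posterior keeps the first mode in the vacuum state, so the violation is caused entirely by the projection. The next theorem is the dynamical counterpart of (11).

**Theorem 5.** For every $N$, every Hamiltonian (14) and all coupling operators given by Weyl integrals, the unnormalized filter started at an admissible point remains admissible for all time, almost surely. $\square$

*Proof.* We use a standard invariance principle. A closed convex set is invariant for a Stratonovich equation with smooth coefficients if, at each boundary point, the drift and both signs of every diffusion field belong to its tangent cone. This follows from Nagumo's theorem [14] and the Stroock–Varadhan support theorem [15], after localization. For the set (3), the tangent cone consists of the velocities satisfying $e^*\dot\Sigma e\geqslant0$ for all $e\in\ker\Upsilon$.

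Fix an admissible $\theta$ and a nonzero $e\in\ker\Upsilon$. By homogeneity, take $c=0$. Put
$$a:=e^T(X-\mu),\qquad T:=a^\dagger Ga.$$
Since $[a,a^\dagger]=2e^*\Sigma e>0$, the operator $a$ is a multiple of an annihilation operator. By (16), $aG=0$. Hence $T\in\mathcal T$, $T\succcurlyeq0$ and $TG=GT=0$.

Keep $a$ fixed. For other parameter values $\theta'=(\mu',\Sigma')$, with $\Upsilon':=\Sigma'+i\Theta$, formula (16) shows that $aG_{\theta'}a^\dagger$ has the QCF
$$\Big(\big(e^T(\mu'-\mu)+iu^T\Upsilon'e\big)\big(e^*(\mu'-\mu)+ie^*\Upsilon'u\big)+e^*\Upsilon'e\Big)\Phi_{\theta'}(u).$$
Differentiation at $\theta'=\theta$ gives $a\dot\Gamma a^\dagger=(e^*\dot\Sigma e)\,G$ for every tangent vector $\dot\Gamma$. Therefore,
$$\langle T,\dot\Gamma\rangle=\tau\,e^*\dot\Sigma e.\tag{21}$$

By Lemma 1, the diffusion fields are $Q_j\Gamma+\Gamma Q_j^\dagger$, where $Q_j:=Q_{L_j}$. They are orthogonal to $T$, so both of their signs satisfy the tangency condition.

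Differentiating each of these fields along itself shows that the Stratonovich drift is
$$\Pi\Big(\mathcal L^*G-\sum_{j\leqslant r}\big(Q_jGQ_j^\dagger+Y_jG+GY_j^\dagger\big)\Big),\qquad Y_j:=\tfrac12\big(Q_j^2+DQ_j[\beta_j]\big).$$
All terms in which $G$ is the first or the last factor are orthogonal to $T$. The inner product of the drift with $T$ is thus
$$\sum_{j\leqslant m/2}\operatorname{Tr}(TL_jGL_j^\dagger)-\sum_{j\leqslant r}\operatorname{Tr}(TQ_jGQ_j^\dagger).\tag{22}$$

Write $L_j=Q_j+L_j^\perp$, so that $L_j^\perp G$ is orthogonal to $\mathcal T$. Let $P_0$ be the projector onto $\ker a$, for which $G=GP_0=P_0G$. The commutator $[a,Q_j]$ is affine in $X$. It is therefore a linear combination of $a$ and $a^\dagger$, plus an affine operator $\ell_j$ commuting with both. Hence
$$TQ_jP_0=a^\dagger G[a,Q_j]P_0=a^\dagger G\ell_j\in\mathcal T .$$
The cross terms consequently vanish:
$$\operatorname{Tr}(TL_j^\perp GQ_j^\dagger)=\langle TQ_jP_0,\,L_j^\perp G\rangle=0.$$
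Thus (22) equals
$$\sum_{j\leqslant r}\operatorname{Tr}\big(TL_j^\perp G(L_j^\perp)^\dagger\big)+\sum_{j>r}\operatorname{Tr}(TL_jGL_j^\dagger)\geqslant0.$$
By (21), the drift belongs to the tangent cone. ∎

## VII. CONCLUSION

The Heisenberg constraint in the least-squares Gaussian approximation of a quantum state is redundant exactly when there is one mode. For several modes, the best fit still satisfies the determinant inequality, but its smallest symplectic eigenvalue can be of order $2^{-N/2}$, and not of smaller order.

For Hamiltonians of the form (14), the modified quantum Kalman filter with linear coupling is physically consistent in every dimension. For couplings given by Weyl integrals, the same consistency is obtained by projecting the unnormalized equation. The exact values of $c_N$ for $N\geqslant2$ remain open, and the results above do not estimate the approximation errors of the filters.
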